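# Polynomial Learnability of Arbitrary Gaussian Mixtures under Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $k$ Gaussians on $\mathbb R^d$ can be learned to total variation error $\epsilon$ from $\widetilde\Theta(kd^2/\epsilon^2)$ clean samples. If the samples carry additive noise, the clean density must be recovered by an unstable inversion. The available general methods pay exponentially for this, either in $d$ (Fourier inversion) or in $k$ (parameter estimation).

We show that neither cost is necessary under Gaussian noise. Let the noise have variance $\sigma^2$, let every component have covariance at least $\sigma_0^2I$, and put $T=1+\sigma^2/\sigma_0^2$. Then $\widetilde{\mathcal O}(d^2)\,(2k/\epsilon)^{\mathcal O(T^2)}$ samples suffice, with no assumption on weights, means, separation or condition numbers. The factor $d^2$ and the order $T^2$ of the exponent are both optimal. The proof rests on a dimension-free reverse data-processing inequality. For fixed $k$, we recover the clean rate $\widetilde{\mathcal O}(d^2/\epsilon^2)$ under every known product noise with exponential tails. For growing $k$, we show that uniform noise admits no polynomial bound.

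## 1 Introduction

Sample compression settled the sample complexity of Gaussian mixture models (GMMs) up to logarithmic factors [ABH+20]. It applies to all mixtures, including those whose parameters cannot be estimated. In applications, however, the data often come with measurement error, and the target is the density before that error. Fitting a GMM in this setting is known as *extreme deconvolution* [BHR11]. For general smooth densities, Gaussian noise forces logarithmic rates [Fan91]. We ask whether the structure of a GMM restores polynomial learnability.

**Learning from noisy samples.** Boushehrian and Najafi [BN25] study this question for sample-compressible classes. They first learn the noisy density and then invert the noise under a low-frequency assumption. Even for one isotropic Gaussian, their frequency cutoff is of order $\sqrt d/\sigma_0$, so the inversion loses a factor $2^{\Omega(d\sigma^2/\sigma_0^2)}$. They treat GMMs under adversarial corruption, but not under noise.

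A second route is to estimate the components and subtract the noise covariance. This takes exponentially many samples in $k$, already on the line [MV10]. Sharp high-dimensional rates for the mixing measure are known for fixed $k$ in location models [DCD24, Bui26], and their exponents grow with $k$. The closest polynomial result we know is noisy population recovery [LZ15, DST16], which concerns $k$ point masses on the Boolean cube. To our knowledge, no bound polynomial in both $k$ and $d$ was known for general GMMs at constant signal-to-noise ratio.

### 1.1 Summary of Results

Let $\mathcal G_{k,d}$ be the class of mixtures of at most $k$ Gaussians on $\mathbb R^d$ whose covariances are $\succeq\sigma_0^2I$. Let $T=1+\sigma^2/\sigma_0^2$.

**Gaussian Noise Model:** For $G=\mathcal N(0,\sigma^2I)$ and an absolute constant $\kappa$, Theorem 2.2 gives
$$
\mathsf{TV}(f*G,\,g*G)\ \ge\ \Big(\frac{\mathsf{TV}(f,g)}{4k^2}\Big)^{\kappa T^2}\qquad\text{for all } f,g\in\mathcal G_{k,d}. \tag{1}
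$$
The dimension does not appear. Hence $\widetilde{\mathcal O}(d^2)(2k/\epsilon)^{\mathcal O(T^2)}$ noisy samples suffice (Theorem 2.3).

**General Noise Model:** For fixed $k$, the two distances in (1) are equivalent up to a dimension-free factor. This gives the rate $\widetilde{\mathcal O}(d^2/\epsilon^2)$ under Laplace, uniform, or any other product noise with exponential tails (Theorem 3.3).

**Theoretical Examples:** Under Gaussian noise, $(c/\epsilon)^{T^2}$ samples are necessary, even when $k$ and $d$ are polylogarithmic in $1/\epsilon$ (Proposition 4.1). Under uniform noise, no bound polynomial in $k,d,1/\epsilon$ holds (Proposition 4.2).

Several tools are borrowed. Analytic continuation in the noise parameter is familiar from population recovery [MS13, DOS17, PSW17], and our interpolation step follows Stein's method [Ste56]. The main new ingredient is Proposition 2.1. Section 3 uses the rotation argument of [Kan11] and a Noetherian argument in the spirit of [BS10]. Differential equations for Gaussian sums appear in [LM21]. Conversions of particular noise laws into Gaussian noise appear in [LBP24].

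Sections 2–4 present these results in order, and Section 5 lists open problems. The longer proofs are in the appendices.

### 1.2 Preliminaries

We use one consequence of sample compression.

**Theorem 1.1** ([ABH+20]). *There is an algorithm that, given $\widetilde{\mathcal O}(kd^2/\eta^2)$ i.i.d. samples from any density $q$ on $\mathbb R^d$, returns with probability at least $1-\delta$ a density $\widehat q$ with*
$$\mathsf{TV}(\widehat q,q)\le12\inf_g\mathsf{TV}(g,q)+\eta.$$
*The infimum is over all mixtures of $k$ Gaussians.*

The same paper shows that one Gaussian with covariance $\succeq I$ already requires $\widetilde\Omega(d^2/\epsilon^2)$ clean samples. This bound applies to noisy samples too, since a learner can add the noise itself.

We also use two standard facts about the standard Gaussian measure [Jan97, CW01]. The Ornstein–Uhlenbeck operator with correlation $\rho\in[0,7^{-1/2}]$ is a contraction from $L^2$ to $L^8$. Every nonzero polynomial $Q$ of degree at most two satisfies
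$$
\mathbb E\,e^{c|Q|/\|Q\|_2}\le2,\qquad \mathbb P\big(|Q|\le s\|Q\|_2\big)\le C\sqrt s. \tag{2}
$$

### 1.3 Notations

We write $\mathsf{TV}(f,g)=\frac12\|f-g\|_1$ and $\gamma_t=\mathcal N(0,tI)$. The letters $c,C$ denote positive absolute constants, and $\widetilde{\mathcal O}$ hides polylogarithmic factors, including those in $1/\delta$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The transpose $\top$ involves no conjugation, and $J^*$ is the adjoint of $J$. Complex powers and logarithms are principal.

A *signed $r$-mixture* is a function $h=\sum_{j=1}^rc_j\mathcal N(\mu_j,\Sigma_j)$ with $c_j\in\mathbb R$ and $\Sigma_j\succeq\sigma_0^2I$. In all proofs we rescale so that $\sigma_0=1$.

### 1.4 Formal Problem Definition

The learner knows $k$, $\sigma_0$ and the noise law $G$. It receives $n$ i.i.d. samples from $f^**G$, where $f^*\in\mathcal G_{k,d}$ is unknown. It must output $\widehat f$ with $\mathsf{TV}(\widehat f,f^*)\le\epsilon$, with probability at least $1-\delta$. Some variance floor $\sigma_0>0$ is needed even for $k=d=1$ [BN25].

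If $f,g\in\mathcal G_{k,d}$ have $\mathsf{TV}(f,g)>2\epsilon$, then a learner with $\delta\le1/3$ distinguishes them. It therefore needs
$$
n\ge\frac1{3\,\mathsf{TV}(f*G,g*G)}. \tag{3}
$$

## 2 Gaussian Noise Model

We treat the noise variance as a complex variable. Doing this directly with densities fails in high dimension, because $\|\gamma_t\|_1=(|t|/\operatorname{Re}t)^{d/2}$. We instead continue *likelihood ratios*, evaluated at a random point that moves with the noise level.

### 2.1 Likelihood Ratios at Complex Noise Levels

For $\mu\in\mathbb R^d$, $A\succeq0$, $\operatorname{Re}t>0$ and $x\in\mathbb C^d$, define
$$
p_{\mu,A}(t,x)=(2\pi)^{-d/2}\exp\Big(-\tfrac12\operatorname{tr}\log(A+tI)-\tfrac12(x-\mu)^\top(A+tI)^{-1}(x-\mu)\Big).
$$
For real $t$ this is the density of $\mathcal N(\mu,A+tI)$. Let $Z,W$ be independent standard Gaussian vectors. Given a second pair $(\tilde\mu,\tilde A)$, put
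$$
X_t=\mu+A^{1/2}Z+\sqrt t\,W,\qquad R(t)=\frac{p_{\tilde\mu,\tilde A}(t,X_t)}{p_{\mu,A}(t,X_t)}. \tag{4}
$$
For real $t$ we have $\mathbb E R(t)=1$. A fractional version of this identity survives in a sector.

**Proposition 2.1** (Fractional Moments). *There is an absolute constant $\alpha_0>0$ with the following property. Let $|\arg t|<\pi/4$ and $\chi=\cos(2\arg t)$. Then, in every dimension and for all $(\mu,A)$ and $(\tilde\mu,\tilde A)$,*
$$
\mathbb E|R(t)|^\alpha\le1\qquad\text{whenever }0<\alpha\le\alpha_0\chi^5 .
$$

*Sketch of proof.* The mean of $-\log R(t)$ is the analytic continuation of a KL divergence. It is a superposition of terms with arguments at most $2|\arg t|$, so its real part is at least $\chi$ times the divergence at $|t|$. This drift dominates the fluctuations unless the first Gaussian is much wider than the second in some directions. Conditioning on those directions turns them into a random shift of the mean, which pays for the conditioning. See Appendix A.1.

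### 2.2 A Reverse Data-Processing Inequality

**Theorem 2.2** (Reverse Data Processing). *There is an absolute constant $\kappa$ such that every signed $r$-mixture $h$ with $\sum_j|c_j|\le1$, in every dimension, satisfies*
$$
\|h\|_1\le r^2\,\|h*\gamma_{\sigma^2}\|_1^{1/(\kappa T^2)} .
$$
*Taking $h=(f-g)/2$ gives (1).*

*Sketch of proof.* Divide $h$ by one of its components and continue the ratio as in (4). The result is small on average for real $t\ge T$. By Proposition 2.1, it has a fractional moment at most $r$ throughout the sector. In the variable $t^2$ the sector is a half-plane, where the ray $[T^2,\infty)$ has harmonic measure of order $T^{-2}$ as seen from $1$. This gives the exponent. See Appendix A.2.

### 2.3 TV-Learnability of $\mathcal G_{k,d}$

**Theorem 2.3** (Main Result). *Let $G=\gamma_{\sigma^2}$, let $\epsilon,\delta\in(0,1)$, and put $\eta=(\epsilon/4k^2)^{\kappa T^2}$. There is an algorithm that, for every $f^*\in\mathcal G_{k,d}$, uses*
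$$
n=\widetilde{\mathcal O}\big(kd^2/\eta^2\big)=\widetilde{\mathcal O}(d^2)\,(2k/\epsilon)^{\mathcal O(T^2)}
$$
*samples from $f^**G$ and returns $\widehat f\in\mathcal G_{k,d}$ with $\mathsf{TV}(\widehat f,f^*)\le\epsilon$, with probability at least $1-\delta$. The same holds if the samples come from any density $q$ with $\mathsf{TV}(q,f^**G)\le\eta/30$.*

*Proof.* The density $f^**G$ is a mixture of $k$ Gaussians. So Theorem 1.1, run with accuracy $\eta/30$, gives $\mathsf{TV}(\widehat q,f^**G)\le14\eta/30$. Output any $\widehat f\in\mathcal G_{k,d}$ with $\mathsf{TV}(\widehat f*G,\widehat q)\le\eta/2$. One exists, since $f^*$ qualifies. Then $\mathsf{TV}(\widehat f*G,f^**G)\le\eta$, and (1) finishes the proof. ∎

**Remark 2.4.** Any known noise covariance $\Gamma\preceq\sigma^2I$ is covered, because the learner can add $\mathcal N(0,\sigma^2I-\Gamma)$. The theorem also has content without a variance floor. For any mixture $f$ of $k$ possibly singular Gaussians and any $T>1$, it learns $f*\gamma_{s/T}$ from samples of $f*\gamma_s$ with the same bound.

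## 3 General Noise Model

### 3.1 TV-Learnability for a Fixed Number of Components

The power in Theorem 2.2 can be removed if the constant may depend on the number of components.

**Proposition 3.1** (Linear Stability). *For every $r$ there is $a_r<\infty$ such that every signed $r$-mixture $h$, in every dimension, satisfies*
$$
\|h\|_1\le(2T)^{a_r}\|h*\gamma_{\sigma^2}\|_1 .
$$

This bound is polynomial in $T$. The learner can therefore afford to add noise of its own until the total noise is nearly Gaussian.

**Lemma 3.2** (Completing Noise to a Gaussian). *Let $G$ be the law of a real variable $\zeta$ with $\mathbb Ee^{|\zeta|/\sigma}\le2$. For every integer $m\ge1$ there is a probability density $H$ with $\|G*H-\gamma_s\|_1\le C2^{-m}$, where $s=1600\sigma^2m^5$.*

Both statements are proved in Appendix B.

**Theorem 3.3** (General Noise). *For every $k$ there is $b_k<\infty$ with the following property. If the noise has independent coordinates with $\mathbb Ee^{|\zeta_i|/\sigma}\le2$, then a randomized algorithm learns $\mathcal G_{k,d}$ to error $\epsilon$, with probability at least $1-\delta$, from*
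$$
n\le\frac{d^2}{\epsilon^2}\Big(2T\log\frac{3d}{\epsilon\delta}\Big)^{b_k}
$$
*noisy samples.*

*Proof.* Add to each coordinate of each sample an independent draw from the corresponding density $H$ of Lemma 3.2. The resulting data set is within total variation $Cnd2^{-m}$ of an i.i.d. sample from $f^**\gamma_s$.

Run the algorithm of Theorem 2.3 for the noise $\gamma_s$, with $\eta=\epsilon(2+2s)^{-a_{2k}}$ and failure probability $\delta/2$. By Proposition 3.1 its error is at most $\epsilon$. It uses $n=\widetilde{\mathcal O}(kd^2/\eta^2)$ samples, which is polynomial in $m$ and $T$ for fixed $k$. Hence some $m=\mathcal O_k(\log(3Td/\epsilon\delta))$ makes $Cnd2^{-m}\le\delta/2$. ∎

### 3.2 Discussion and Limitations

For fixed $k$ and $T$, Theorem 3.3 matches the clean lower bound up to logarithmic factors. The noise need not be symmetric, and its Fourier transform may vanish. However, $a_r$ comes from a compactness argument, and we give no explicit bound on it. Proposition 4.2 shows that the dependence on $k$ cannot be polynomial in this generality.

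## 4 Some Theoretical Examples

Both examples are proved in Appendix C.

### 4.1 Scale Mixtures and the Exponent $T^2$

A signed mixture with $\sum|c_j|\le1$ and $\sigma_0=1$ has Fourier transform $|\widehat h(\xi)|\le e^{-|\xi|^2/2}$. It follows that $|\widehat h(\xi)|\le\|h*\gamma_{\sigma^2}\|_1^{1/T}$. Individual frequencies thus suggest the exponent $T$. In high dimension, total variation requires its square.

**Proposition 4.1** (Necessity of the Exponent $T^2$). *Let $G=\gamma_{\sigma^2}$ and $\epsilon\le1/C$. Suppose $k\ge CT^3\log^{3/2}(1/\epsilon)$ and $d\ge CT^6\log^4(1/\epsilon)$. Then there are $f,g\in\mathcal G_{k,d}$, with centered spherical components, such that*
$$
\mathsf{TV}(f,g)\ge3\epsilon,\qquad\mathsf{TV}(f*G,g*G)\le(C\epsilon)^{T^2}.
$$
*Hence every learner with $\delta\le1/3$ needs $(c/\epsilon)^{T^2}$ samples.*

Letting $\epsilon\to0$ shows that any bound $\mathcal O_T\big((kd/\epsilon)^{a(T)}\big)$ must have $a(T)\ge T^2$. With Theorem 2.3, the best exponent is $\Theta(T^2)$.

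### 4.2 Uniform Noise

**Proposition 4.2** (No Polynomial Bound under Uniform Noise). *Let $G$ be uniform on $[-\sigma_0,\sigma_0]^d$. Let $m\ge2$ be even, $k=dm/2+1$ and $\epsilon=e^{-\pi^2d/2}/3$. Then every learner with $\delta\le1/3$ needs $m^{d/2}/6$ samples.*

For $m=2^d$ this is $\exp(\Omega(\log^2(kd/\epsilon)))$. Bounded noise can therefore be superpolynomially harder to remove than Gaussian noise of the same variance.

## 5 Conclusions

At any constant signal-to-noise ratio, Gaussian noise preserves the polynomial learnability of arbitrary GMMs and their quadratic dependence on the dimension. The degree of the polynomial is $\Theta((1+\sigma^2/\sigma_0^2)^2)$. For a fixed number of components, every known product noise with exponential tails costs only logarithmic factors.

### 5.1 Open Problems

- Does a bound polynomial in $k$ hold under Laplace noise?
- Our constant $\kappa$ is very large. Does (1) hold with exponent $T^2+o(1)$ on $\mathsf{TV}(f,g)$?
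- Our estimators take exponential time. Which subclasses can be denoised efficiently with comparable sample size?

## A Proofs of Section 2: Gaussian Noise Model

### A.1 Proof of Proposition 2.1

Dividing $t,A,\tilde A$ by $|t|$ and the means by $\sqrt{|t|}$ leaves $R(t)$ unchanged. So assume $|t|=1$. Put
$$
S=A+tI,\qquad S_0=A+I,\qquad U=S_0S^{-1},\qquad m=\mu-\tilde\mu,
$$
and define $\tilde S,\tilde S_0,\tilde U$ from $\tilde A$ in the same way. For $x\ge0$ we have $(x+1)\cos(\pi/8)\le|x+t|\le x+1$. Hence $\|U\|,\|\tilde U\|\le1.1$. If a matrix $J$ satisfies $JJ^*=S_0$, then
$$
J=S_0^{1/2}O\ \text{ with }\|O\|\le1,\qquad\text{and so}\qquad\|J^\top S^{-1}J\|\le1.1. \tag{5}
$$

**Lemma A.1.** *Suppose $S_0\preceq\Lambda\tilde S_0$ with $\Lambda\ge1$, and let $a=\chi/(26\Lambda^2)$. Then*
$$
\mathbb E|R(t)|^a\le\exp\Big(-\frac{a\chi}4\,m^\top\tilde S_0^{-1}m\Big).
$$

*Proof.* Let $g=(Z,W)$ and $J=[A^{1/2},\sqrt t\,I]$. Then $X_t-\mu=Jg$, $JJ^\top=S$ and $JJ^*=S_0$. Expanding (4) gives $R(t)=e^\ell$ with
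$$
\ell=-D(t)+\tfrac12\big(g^\top Bg-\operatorname{tr}B\big)-b^\top g .
$$
Here $B=J^\top(S^{-1}-\tilde S^{-1})J$, $b=J^\top\tilde S^{-1}m$, and
$$
2D(t)=\operatorname{tr}(\tilde S^{-1}S)-d+\operatorname{tr}\log\tilde S-\operatorname{tr}\log S+m^\top\tilde S^{-1}m .
$$

*The drift.* Let $E=\tilde A-A$. Taylor's formula for $u\mapsto\operatorname{tr}\log(S+uE)$, expanded at $u=1$, gives
$$
2D(t)=\int_0^1u\,\operatorname{tr}\big[\big((S+uE)^{-1}E\big)^2\big]\,du+m^\top\tilde S^{-1}m .
$$
Take a real orthonormal eigenbasis of $A+uE\succeq0$, with eigenvalues $x_i$. In this basis the trace equals
$$
\sum_{i,j}\frac{E_{ij}^2}{(x_i+t)(x_j+t)} .
$$
Each nonzero term has argument at most $2|\arg t|$ in absolute value, and modulus at least its value at $t=1$. The same holds for the terms of $m^\top\tilde S^{-1}m$ in an eigenbasis of $\tilde A$. Therefore
$$
\operatorname{Re}D(t)\ge\chi D,\qquad D:=D(1). \tag{6}
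$$

*The fluctuations.* The eigenvalues $\nu_i$ of $M=S_0^{1/2}\tilde S_0^{-1}S_0^{1/2}$ lie in $(0,\Lambda]$, and
$$
2D=\sum_i(\nu_i-1-\log\nu_i)+m^\top\tilde S_0^{-1}m .
$$
On $(0,\Lambda]$ we have $(\nu-1)^2\le2\Lambda(\nu-1-\log\nu)$. Hence $\|I-M\|_F^2\le4\Lambda D$.

The resolvent identity gives $S^{-1}-\tilde S^{-1}=U(S_0^{-1}-\tilde S_0^{-1})\tilde U$. Since $U$ commutes with $S_0$, (5) yields
$$
B=O^\top U\,(I-M)\,\big(S_0^{-1/2}\tilde US_0^{1/2}\big)\,O .
$$
Now $\tilde U=I+(1-t)\tilde S^{-1}$ and $|1-t|\le0.8$. Because $S_0,\tilde S_0\succeq I$,
$$
\|S_0^{-1/2}\tilde S^{-1}S_0^{1/2}\|\le\|S_0^{-1/2}\tilde S_0^{-1/2}\|\,\|\tilde U\|\,\|\tilde S_0^{-1/2}S_0^{1/2}\|\le1.1\sqrt\Lambda .
$$
So $\|S_0^{-1/2}\tilde US_0^{1/2}\|\le2\sqrt\Lambda$, and $\|B\|_F^2\le20\Lambda^2D$. The definitions of $B$ and $b$ also give $\|B\|\le2.2\Lambda$ and $|b|^2\le3\Lambda D$.

For real symmetric $Q$ with $\|Q\|\le1/2$ and real $v$, diagonalizing $Q$ gives
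$$
\log\mathbb E\exp\big(\tfrac12(g^\top Qg-\operatorname{tr}Q)+v^\top g\big)\le\tfrac12\|Q\|_F^2+|v|^2 .
$$
Apply this with $Q=a\operatorname{Re}B$ and $v=-a\operatorname{Re}b$. With (6),
$$
\log\mathbb E|R(t)|^a\le-a\chi D+13a^2\Lambda^2D=-a\chi D/2 .
$$
Finally, $D\ge\frac12m^\top\tilde S_0^{-1}m$. ∎

We now treat arbitrary covariances. Fix
$$
\Lambda=1+64e^{17}/\chi^2,\qquad a=\chi/(26\Lambda^2).
$$
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A^{1/2}\tilde S_0^{-1}A^{1/2}$ that exceed $\Lambda-1$, with orthonormal eigenvectors $e_1,\dots,e_n$. Define
$$
P=I-\sum_l(1-\lambda_l^{-1})e_le_l^\top,\qquad A'=A^{1/2}PA^{1/2},
$$
and define $S',S_0',U'$ from $A'$. Let $V$ be the $d\times n$ matrix with columns $(1-\lambda_l^{-1})^{1/2}A^{1/2}e_l$. Then
$$
A=A'+VV^\top,\qquad V^\top\tilde S_0^{-1}V=\operatorname{diag}(\lambda_l-1),\qquad S_0'\preceq\Lambda\tilde S_0 . \tag{7}
$$
The last relation holds because $I\preceq\tilde S_0$ and
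$$\|\tilde S_0^{-1/2}A'\tilde S_0^{-1/2}\|=\|P^{1/2}A^{1/2}\tilde S_0^{-1}A^{1/2}P^{1/2}\|\le\Lambda-1 .$$

Only the law of $X_t$ matters. We may therefore write $X_t=\mu'+A'^{1/2}Z+\sqrt t\,W$, where $\mu'=\mu+V\xi$ and $\xi\sim\mathcal N(0,I_n)$ is independent of $Z,W$. Factor $R(t)=R_1R_2$, with
$$
R_1=\frac{p_{\tilde\mu,\tilde A}(t,X_t)}{p_{\mu',A'}(t,X_t)},\qquad R_2=\frac{p_{\mu',A'}(t,X_t)}{p_{\mu,A}(t,X_t)} .
$$

*The factor $R_1$.* Apply Lemma A.1 conditionally on $\xi$. The remaining Gaussian integral is largest at $m=0$, so (7) gives
$$
\mathbb E|R_1|^a\le\mathbb E\exp\Big(-\frac{a\chi}4\big|\tilde S_0^{-1/2}(m+V\xi)\big|^2\Big)\le\prod_l\Big(1+\frac{a\chi}2(\lambda_l-1)\Big)^{-1/2}. \tag{8}
$$

*The factor $R_2$.* Now let $g=(\xi,Z,W)$, $J=[V,A'^{1/2},\sqrt t\,I]$ and $J'=[0,A'^{1/2},\sqrt t\,I]$. Then
$$
|R_2|=\Big|\frac{\det S}{\det S'}\Big|^{1/2}\exp\big(\tfrac12g^\top(\operatorname{Re}B_2)\,g\big),\qquad B_2=J^\top S^{-1}J-J'^\top S'^{-1}J' .
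$$
By (5), $\|B_2\|\le2.2$. Both $J-J'$ and $S^{-1}-S'^{-1}$ have rank at most $n$. So $B_2$ has rank at most $3n$, and $\operatorname{Re}B_2$ has rank at most $6n$. Hence
$$
\mathbb E\exp\big(\tfrac a2g^\top(\operatorname{Re}B_2)\,g\big)\le(1-2.2a)^{-3n}\le e^{8an}.
$$

For the determinant, let $Y$ be the real matrix obtained by stacking $I_n$ above $S_0'^{-1/2}V$. Using the polar decomposition of $Y$,
$$
\Big|\frac{\det S}{\det S'}\Big|=\big|\det\big(Y^\top\operatorname{diag}(I_n,U')\,Y\big)\big|\le1.1^n\det(Y^\top Y)=1.1^n\,\frac{\det S_0}{\det S_0'} .
$$
Since $P\preceq I$,
$$\det S_0'=\det(I+P^{1/2}AP^{1/2})\ge\det P\,\det S_0=\det S_0\Big/\prod_l\lambda_l .$$
Altogether,
$$
\mathbb E|R_2|^a\le\prod_l(e^{17}\lambda_l)^{a/2}. \tag{9}
$$

*Conclusion.* For $\lambda>64e^{17}/\chi^2$, Bernoulli's inequality gives
$$
(e^{17}\lambda)^a\le1+2a\,e^{17/2}\sqrt\lambda\le1+\frac{a\chi}4\lambda\le1+\frac{a\chi}2(\lambda-1).
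$$
So the product of (8) and (9) is at most $1$. By Cauchy–Schwarz, $\mathbb E|R(t)|^{a/2}\le1$. We have $a/2\ge\alpha_0\chi^5$ for an absolute $\alpha_0$, and smaller exponents follow from Jensen's inequality. ∎

### A.2 Proof of Theorem 2.2

Write $h=\sum_jc_jp_j$, with $p_j=\mathcal N(\mu_j,A_j+I)$ and $A_j\succeq0$. Let $\eta=\|h*\gamma_{T-1}\|_1\le1$. We may assume $\eta>0$, since Gaussian convolution is injective.

Fix $i$. Let $R_j(t)$ be the ratio (4) with $(\mu,A)=(\mu_i,A_i)$ and $(\tilde\mu,\tilde A)=(\mu_j,A_j)$, using the same $Z,W$ for all $j$ and $t$. Put $F(t)=\sum_jc_jR_j(t)$. For real $t\ge1$, the point $X_t$ has density $p_i*\gamma_{t-1}$. Hence
$$
\mathbb E|F(t)|=\|h*\gamma_{t-1}\|_1\le\eta\qquad(t\ge T). \tag{10}
$$

*A change of variable.* For $\operatorname{Re}z\ge0$, let
$$
\varphi(z)=\frac12\Big(z+\Big(\frac{1+z}2\Big)^{19/20}\Big),\qquad u(z)=F\big(\sqrt{\varphi(z)}\big).
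$$
We have $\operatorname{Re}\varphi(z)\ge c|1+z|^{19/20}$ and $|\varphi(z)|\le C|1+z|$. So $t=\sqrt{\varphi(z)}$ lies in the sector of Proposition 2.1, with $|t|\ge c$ and $\chi\ge c|1+z|^{-1/20}$.

For fixed $Z,W$, the function $u$ is holomorphic near the closed half-plane. It is also bounded there: $\|(A_j+tI)^{-1}\|\le1/|t|$, the squared distances $|X_t-\mu_j|^2$ are $\mathcal O(|t|)$, and the determinant ratios are bounded. Moreover $u(1)=F(1)$, and $t\ge T$ for real $z\ge z_0:=2T^2$.

*Harmonic measure.* Let $\omega$ be the harmonic measure of $\Omega=\{\operatorname{Re}z>0\}\setminus[z_0,\infty)$ at the point $1$. The map $z\mapsto(z_0^2/z^2-1)^{1/2}$ takes $\Omega$ conformally onto the right half-plane. It sends the two sides of the slit onto the segment between $-\mathrm i$ and $\mathrm i$, and sends $1$ to $(z_0^2-1)^{1/2}$. Therefore
$$
\theta:=\omega([z_0,\infty))=\frac2\pi\arcsin\frac1{z_0}\ge\frac1{\pi T^2}.
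$$
On the imaginary axis, domain monotonicity gives $d\omega\le dy/(\pi(1+y^2))$.

*Interpolation.* Define an exponent $\alpha$ and a random function $v$ on $\partial\Omega$ as follows.

- On the slit, $\alpha=1$ and $v=|u|/\eta$.
- On the imaginary axis, $\alpha(z)=\alpha_1|1+z|^{-1/4}$ and $v=|u|$. Here $\alpha_1\le1$ is an absolute constant small enough that $\alpha\le\alpha_0\chi^5$.

Then $\mathbb Ev^\alpha\le r$ at every boundary point. On the slit this follows from (10). On the axis it follows from $|F|^\alpha\le\sum_j|R_j|^\alpha$ and Proposition 2.1.

Let $\beta=\int\alpha^{-1}d\omega$. The bound on $\omega$ gives $1\le\beta\le\beta_0$ for an absolute constant $\beta_0$. Since $u$ is bounded and holomorphic, $\log|u(1)|\le\int\log|u|\,d\omega$. Jensen's inequality for the probability measure $d\omega/(\beta\alpha)$ now gives
$$
\big(|u(1)|\,\eta^{-\theta}\big)^{1/\beta}\le\exp\int\log(v^\alpha)\,\frac{d\omega}{\beta\alpha}\le\int v^\alpha\,\frac{d\omega}{\beta\alpha}.
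$$
Taking expectations,
$$
\int|h/p_i|^{1/\beta}\,p_i=\mathbb E|F(1)|^{1/\beta}\le r\,\eta^{\theta/\beta}. \tag{11}
$$

*Summing over components.* On the set where $p_i=\max_jp_j$, we have $|h/p_i|\le1$. The integral of $|h|$ over this set is therefore at most the left side of (11). These $r$ sets cover $\mathbb R^d$, so $\|h\|_1\le r^2\eta^{\theta/\beta}$. This proves the theorem with $\kappa=\pi\beta_0$. ∎

## B Proofs of Section 3: General Noise Model

### B.1 Proof of Proposition 3.1

In this subsection, $K$ denotes constants that depend only on $r$. Let $I_0=[\pi/2-1/4,\pi/2]$.

**Lemma B.1.** *There are $N\ge1$ and real polynomials $P_0,\dots,P_{N-1}$, depending only on $r$, with the following property. Let $u=\sum_{j\le r}c_je^{\ell_j}$, where the $\ell_j(\theta)$ are real trigonometric polynomials of degree at most two. Put $y=(\ell_j^{(m)})_{j\le r,\,1\le m\le4}$ and $\lambda=\max_j\|\ell_j'\|_\infty$. Then*
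$$
u^{(N)}=\sum_{n<N}P_n(y)\,u^{(n)},\qquad\max_{n\le N}\|u^{(n)}\|_\infty\le Ke^{K\lambda}\int_{I_0}|u| .
$$

*Proof.* Consider the polynomial ring in variables $y_{j,m}$ of weight $m$ and one more variable $s$ of weight $1$. Define a derivation by
$$
\partial s=0,\qquad\partial y_{j,m}=y_{j,m+1}\ \ (m\le3),\qquad\partial y_{j,4}=-5s^2y_{j,3}-4s^4y_{j,1}.
$$
At $s=1$ it represents $d/d\theta$, because $\ell^{(5)}=-5\ell'''-4\ell'$.

Let $B_{0,j}=1$ and $B_{n+1,j}=\partial B_{n,j}+y_{j,1}B_{n,j}$. Then $B_{n,j}$ is homogeneous of weight $n$, and $(e^{\ell_j})^{(n)}=B_{n,j}e^{\ell_j}$ at $s=1$. By Hilbert's basis theorem, the vectors $B_n=(B_{n,j})_{j\le r}$ satisfy a relation $B_N=\sum_{n<N}P_nB_n$. We may take $P_n$ homogeneous of weight $N-n$. Setting $s=1$ gives the differential equation.

Put $L=1+\lambda$. Since $|y_{j,m}|\le2^{m-1}\lambda$, homogeneity gives $|P_n(y)|\le KL^{N-n}$. So the vector $V=(u^{(n)}/L^n)_{n<N}$ satisfies $|V'|\le KL|V|$.

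Let $\theta_0$ be the left endpoint of $I_0$. For $0\le x\le x_0\le1/4$, Taylor's formula gives
$$
\Big|u(\theta_0+x/L)-\sum_{n<N}V_n(\theta_0)\frac{x^n}{n!}\Big|\le Kx_0^N|V(\theta_0)| .
$$
By equivalence of norms on polynomials of degree below $N$, the average modulus of the sum over $[0,x_0]$ is at least $x_0^{N-1}|V(\theta_0)|/K$. Choosing $x_0$ small in terms of $r$ gives $|V(\theta_0)|\le KL\int_{I_0}|u|$. Grönwall's inequality and the differential equation finish the proof. ∎

From now on, we work with sequences of Gaussians whose dimension may vary. We suppress the sequence index.

Let $\rho(p,q)=\int\sqrt{pq}$. In coordinates where $p=\mathcal N(0,I)$ and $q=\mathcal N(m,\Sigma)$, with $\nu_i$ the eigenvalues of $\Sigma$,
$$
-\log\rho=\tfrac14m^\top(I+\Sigma)^{-1}m+\tfrac12\sum_i\log\frac{1+\nu_i}{2\sqrt{\nu_i}} .
$$
Under $p$, the quadratic $\ell=\log(q/p)$ has mean $-\mathsf{KL}(p\|q)$ and variance $\frac12\|I-\Sigma^{-1}\|_F^2+|\Sigma^{-1}m|^2$. These formulas give two facts.

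- **(F1)** The conditions $\rho\to1$, $\mathsf{TV}(p,q)\to0$, $\|\ell\|_{L^2(p)}\to0$ and $\operatorname{Var}_p\ell\to0$ are equivalent.
- **(F2)** If $\liminf\rho>0$, then $|m|$, $\|\Sigma\|$ and $\|\ell\|_{L^2(p)}$ are bounded. In particular, events whose $q$-probability tends to zero have $p$-probability tending to zero.

A *cluster* is a family of at most $r$ such sequences whose pairwise total variation distances tend to zero.

For independent standard Gaussian vectors $w,w'$, let $w_\theta=w\cos\theta+w'\sin\theta$. Each $w_\theta$ is standard Gaussian. If $\ell$ is quadratic, then $\ell(w_\theta)$ is a trigonometric polynomial of degree at most two. It and its derivative are bounded by $C\sum_{l=1}^5|\ell(w_{2\pi l/5})|$.

**Lemma B.2.** *Let $p_1,p_2,\dots$ be a cluster, in coordinates where $p_1$ is standard Gaussian. Far enough along the sequence, every $F=\sum_jc_jp_j/p_1$ satisfies*
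$$\|F\|_{L^2(p_1)}+\|\nabla F\|_{L^2(p_1)}\le K\|F\|_{L^1(p_1)} .$$

*Proof.* Apply Lemma B.1 to $u(\theta)=F(w_\theta)$, with $\lambda=\lambda(w,w')$. By (F1) and (2), eventually $\|e^{K\lambda}\|_8\le2$ and $F\in L^4$. We have
$$|F(w)|\,e^{-K\lambda}\le K\int_{I_0}|F(w_\theta)|\,d\theta .$$
Average over $w'$ and use Jensen's inequality:
$$
|F(w)|\le K\,\mathbb E_{w'}e^{K\lambda}\int_{I_0}\mathbb E_{w'}|F(w_\theta)|\,d\theta .
$$
On $I_0$ we have $0\le\cos\theta\le1/4$. Hölder's inequality and the $L^2\to L^8$ contraction therefore give $\|F\|_4\le K\|F\|_2$. Since $\|F\|_2\le\|F\|_1^{1/3}\|F\|_4^{2/3}$, we obtain $\|F\|_4\le K\|F\|_1$.

Finally, $u'(0)=\nabla F(w)\cdot w'$. Lemma B.1 and Hölder's inequality give $\|\nabla F\|_2\le K\|F\|_4$. ∎

**Lemma B.3.** *Let $h=\sum_ah_a$, with at most $r$ terms, where $h_a$ is a linear combination of a cluster containing $p_a$. Suppose that $\rho(p_a,p_b)$ converges to a limit below $1$ whenever $a\ne b$. If $\|h_1\|_1=\max_a\|h_a\|_1=1$, then $\liminf\|h\|_1>0$.*

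*Proof.* Suppose that $\|h\|_1\to0$ along a subsequence. Use coordinates where $p_1$ is standard Gaussian. Put $F_a=h_a/p_a$ and $\ell_a=\log(p_a/p_1)$. Call $a$ *near* if $\lim\rho(p_a,p_1)>0$.

If $a$ is not near, Hölder's inequality and Lemma B.2 give
$$
\int|h_a/p_1|^{1/2}p_1\le\|F_a\|_{L^2(p_a)}^{1/2}\,\rho(p_a,p_1)^{1/2}\to0 .
$$
Hence $\Phi=\sum_{a\text{ near}}F_ae^{\ell_a}$ tends to zero in $p_1$-probability. All indices below are near.

We claim that $(w,w')$ can be chosen along the sequence so that the following hold.

1. $|F_1(w)|\ge1/2$.
2. $\Phi(w_\theta)\to0$ in measure on $[0,2\pi]$.
3. $\log(p/p_a)(w_\theta)\to0$ uniformly in $\theta$, for each member $p$ of each cluster $a$.
4. Each $\ell_a(w_\theta)$ is uniformly bounded.
5. For $a\ne b$, the quantity $|(\ell_a-\ell_b)(w)-(\ell_a-\ell_b)(w')|$ stays bounded away from zero.

For random $(w,w')$, item 1 has probability at least $1/K$, by Lemma B.2 and the Paley–Zygmund inequality. Items 2 and 3 hold, with suitable rates, with probability tending to one; item 3 uses (F1) and (F2). By (F2), item 4 holds with probability as close to one as we wish.

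The same is true of item 5, by (2), provided $\operatorname{Var}_{p_1}(\ell_a-\ell_b)$ stays bounded away from zero. By (F2), $p_b$ has bounded mean and covariance. So $\operatorname{Var}_{p_b}Q=\mathcal O(\operatorname{Var}_{p_1}Q)$ uniformly over quadratics $Q$. By (F1), $\operatorname{Var}_{p_b}(\ell_a-\ell_b)$ stays bounded away from zero. This proves the claim.

Let $u_a(\theta)=F_a(w_\theta)/\max_{b,\theta'}|F_b(w_{\theta'})|$. By item 1, the denominator is at least $1/2$. By item 3 and Lemma B.1, the derivatives of $u_a$ up to order $N$ are bounded. Along a subsequence, $u_a\to u_a^*$ in $C^{N-1}$, and the limits are not all zero. Each $u_a^*$ is periodic and solves the constant-coefficient equation $u^{(N)}=\sum_nP_n(0)u^{(n)}$. It is therefore a trigonometric polynomial.

By items 4 and 5, we may also assume that $\ell_a(w_\theta)\to\ell_a^*(\theta)$, where the $\ell_a^*$ are trigonometric polynomials with nonconstant pairwise differences. Item 2 now gives $\sum_au_a^*e^{\ell_a^*}=0$.

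In the variable $z=e^{\mathrm i\theta}$, this is a nontrivial relation $\sum_a\phi_a(z)e^{q_a(z)}=0$. Here the $\phi_a$ are rational, and the $q_a$ are Laurent polynomials with nonconstant pairwise differences. Take such a relation with the fewest nonzero terms; it has at least two. Divide by the first term and differentiate. The first term disappears. No other term does, because each has an essential singularity and so is nonconstant. This gives a shorter relation, a contradiction. ∎

*Proof of Proposition 3.1.* It suffices to prove $\|h\|_1\le K\|h*\gamma_1\|_1$. After rescaling, each application of this bound doubles the variance floor. Applying it $\lceil\log_2T\rceil$ times gives the proposition.

Suppose instead that $\|h*\gamma_1\|_1/\|h\|_1\to0$ along a sequence of nonzero signed $r$-mixtures. Pass to a subsequence on which all pairwise affinities $\rho$ of the noisy components converge. Group components whose affinity tends to $1$, and write $h=\sum_ah_a$ accordingly. By Lemma B.3, along a further subsequence,
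$$
\max_a\|h_a*\gamma_1\|_1=\mathcal O(\|h*\gamma_1\|_1). \tag{12}
$$

By Theorem 2.2 with $r=2$, each group is also a cluster before the noise is added. Fix a group and one of its components $p$. Put $F=h_a/p$ and $\tilde F=(h_a*\gamma_1)/(p*\gamma_1)$. For independent $X\sim p$ and $\zeta\sim\gamma_1$,
$$\tilde F(X+\zeta)=\mathbb E[F(X)\mid X+\zeta].$$
In an eigenbasis of the covariance of $p$, corresponding coordinates of $X$ and $X+\zeta$ have correlation at least $2^{-1/2}$. So, in standardized coordinates, each Hermite coefficient of degree $n$ is multiplied by at least $2^{-n/2}$.

Let $F_n$ be the degree-$n$ Hermite part of $F$, so that $\sum_nn\|F_n\|_2^2=\|\nabla F\|_2^2$. Jensen's inequality and Lemma B.2 give
$$
\|\tilde F\|_2^2\ge\sum_n2^{-n}\|F_n\|_2^2\ge2^{-\|\nabla F\|_2^2/\|F\|_2^2}\,\|F\|_2^2\ge\|F\|_2^2/K .
$$
Applying Lemma B.2 to the noisy cluster,
$$\|h_a\|_1\le\|F\|_2\le K\|\tilde F\|_2\le K\|h_a*\gamma_1\|_1 .$$
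Summing over $a$ and using (12) gives $\|h\|_1=\mathcal O(\|h*\gamma_1\|_1)$, a contradiction. ∎

### B.2 Proof of Lemma 3.2

Let $R=m\sigma$, so that $s=1600m^3R^2$. Let $G'$ be the law of $\zeta\mathbf 1\{|\zeta|\le R\}$. Then $\mathsf{TV}(G,G')\le2e^{-m}$. Define
$$
\mathcal D\phi=\phi-\phi*G',\qquad H_0=\sum_{j=0}^{m-1}\mathcal D^j\gamma_s .
$$
Then $\int H_0=1$ and $G'*H_0=\gamma_s-\mathcal D^m\gamma_s$.

For independent $\zeta_i\sim G'$ and uniform $U_i\in[0,1]$,
$$
\mathcal D^j\gamma_s(x)=\mathbb E\Big[\zeta_1\cdots\zeta_j\,\gamma_s^{(j)}\Big(x-\sum_{i\le j}U_i\zeta_i\Big)\Big].
$$
Let $1\le j\le m$ and $|x|\le x_0:=s/(10mR)$. Cauchy's estimate on circles of radius $4jR$ gives
$$
|\mathcal D^j\gamma_s(x)|\le4^{-j}\sup_{z\in\mathbb C,\ |z|\le5mR}|\gamma_s(x+z)|\le4^{-j}e\,\gamma_s(x).
$$
Since $e/3<1$, the function $H_0$ is nonnegative on $[-x_0,x_0]$.

The operator $\mathcal D^j$ is convolution with a signed measure of mass at most $2^j$ supported on $[-mR,mR]$, and $mR\le x_0/2$. Hence
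$$
\int_{|x|>x_0}|\mathcal D^j\gamma_s|\le2^{j+1}e^{-x_0^2/(8s)}=2^{j+1}e^{-2m}.
$$
So both $\|\mathcal D^m\gamma_s\|_1$ and the mass of the negative part of $H_0$ are at most $C2^{-m}$. Take $H$ to be the normalized positive part of $H_0$. ∎

## C Proofs of Section 4: Theoretical Examples

### C.1 Proof of Proposition 4.1

Define $L\ge1$ by $e^{-L-4}=3\epsilon$. Set
$$
M=T^2L,\qquad N=\lceil\sqrt2M^{3/2}\rceil,\qquad\Delta=\frac\pi{\sqrt{dL}} .
$$
For $|j|\le N$, let $v_j=1+(j+N+1)\Delta$ and $w_j=e^{-j^2/(2M^2)}$. Let $f$ and $g$ be the normalizations of $\sum w_j\gamma_{v_j}$ over even and over odd $j$, with normalizing constants $W_0$ and $W_1$. Each has at most $N+1\le k$ components, and $W_0\ge cM$.

*Before noise.* The assumption on $d$ ensures $v_j\le1+1/L$. With $\xi=\sqrt{L/d}$,
$$\int e^{\mathrm i\xi|x|^2}\gamma_{v_j}(x)\,dx=(1-2\mathrm i\xi v_j)^{-d/2}.$$
The modulus is at least $e^{-Lv_j^2}\ge e^{-L-3}$. The phase is $\frac d2\arctan(2\xi v_j)$. It differs from $d\xi v_j=d\xi v_0+\pi j$ by at most $\frac{32}3L^{3/2}d^{-1/2}\le\pi/3$.

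So $\psi(x)=\cos(\xi|x|^2-d\xi v_0)$ satisfies $(-1)^j\int\psi\gamma_{v_j}\ge\frac12e^{-L-3}$. Hence
$$\mathsf{TV}(f,g)\ge\tfrac12\int\psi\,(f-g)\ge e^{-L-4}=3\epsilon .$$

*After noise.* Let $h=W_0f-W_1g$ and $\Psi(z)=e^{-z^2/(2M^2)}\gamma_{T+(z+N+1)\Delta}$. The residue theorem, applied pointwise on $\mathbb R^d$, gives
$$
h*G=\sum_{|j|\le N}(-1)^j\Psi(j)=\frac1{2\mathrm i}\oint\frac{\Psi(z)}{\sin\pi z}\,dz .
$$
The contour is the boundary of the rectangle $\{z=x+\mathrm iy:\ |x|\le N+\frac12,\ |y|\le2M/\pi\}$.

For $\operatorname{Re}v>0$,
$$\|\gamma_v\|_1=\Big(\frac{|v|}{\operatorname{Re}v}\Big)^{d/2}\le\exp\frac{d(\operatorname{Im}v)^2}{4(\operatorname{Re}v)^2}.$$
On the contour, the variance in $\Psi$ has real part at least $T$, and $|\sin\pi z|\ge e^{\pi|y|}/4$. Therefore
$$
\frac{\|\Psi(z)\|_1}{|\sin\pi z|}\le4\exp\Big(\frac{y^2-x^2}{2M^2}+\frac{\pi^2y^2}{4M}-\pi|y|\Big)\le C\exp\Big(-\frac{x^2}{2M^2}-\frac{\pi|y|}2\Big).
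$$
The horizontal sides contribute at most $CMe^{-M}$, and the vertical sides at most $Ce^{-M}$. Since $|W_0-W_1|\le\|h*G\|_1$,
$$
\mathsf{TV}(f*G,g*G)\le\|h*G\|_1/W_0\le Ce^{-T^2L}\le(C\epsilon)^{T^2}.
$$
The sample bound follows from (3). ∎

### C.2 Proof of Proposition 4.2

We use parallel thin components, as in [DKS17]. Let $u=(1,\dots,1)/\sqrt d$, $\Sigma=I+\tau(I-uu^\top)$ and $N=dm$. Define
$$
h=2^{-N}\sum_{j=0}^N(-1)^j\binom Nj\,\mathcal N\big(ju/\sqrt d,\ \Sigma\big).
$$
Then $h=(f-g)/2$ with $f,g\in\mathcal G_{k,d}$. Integrating against $\cos(\pi\sqrt d\,u^\top x)$ gives $\|h\|_1\ge e^{-\pi^2d/2}=3\epsilon$.

Replacing the noise $\zeta$ by $uu^\top\zeta$ changes each noisy component by at most $\sqrt{d/\tau}$ in $L^1$. Each $\zeta_i$ is distributed as a fair bit minus an independent uniform variable on $[0,1]$. Each bit equal to $1$ moves the projected noise by $u/\sqrt d$, which is exactly the spacing of the means. Convolution with the uniform parts cannot increase the $L^1$ norm.

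Writing $\|\cdot\|_{\ell_1}$ for the sum of the absolute coefficients of a polynomial, we obtain
$$
\|h*G\|_1\le\sqrt{d/\tau}+\Big\|\Big(\frac{1-z}2\Big)^m\,\frac{1+z}2\Big\|_{\ell_1}^d=\sqrt{d/\tau}+\Big(2^{-m}\binom m{m/2}\Big)^d .
$$
For large $\tau$ this is at most $2m^{-d/2}$. Now (3) gives $n\ge m^{d/2}/6$. ∎
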